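# Divergence of the time parallel Schwarz method for cheap heat control with separated control and observation regions

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the heat equation is controlled and observed everywhere, the nonoverlapping time parallel Schwarz method is weakly scalable for every penalization parameter $\nu$. We ask what happens when the control and the observation act on two open sets at positive distance. We prove that, for fixed interval length and sufficiently small $\nu$, the method diverges for every number $N\ge2$ of time intervals. Its spectral radius is at least $\nu^{-\gamma+o(1)}$, uniformly in $N$, where
$$\gamma=\frac1\pi\arccos(\cos^2x_*)=0.302\ldots,\qquad \sinh x_*=\cos x_*,\quad x_*>0 .$$
This exponent depends neither on the dimension, nor on the two sets, nor on the interval length. We prove a matching upper bound for all such pairs of sets in one dimension, and for product configurations in any dimension. The analysis concerns the continuous problem. It combines a trace identity, which removes the dependence on $N$, with an extremal problem for analytic functions.

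## 1. Introduction

In thermal regulation, the heater is rarely placed where the temperature matters. The resulting optimal control problem involves a control region $\omega_c$ and an observation region $\omega_o$. Its optimality system couples a forward and a backward heat equation, and over long horizons one would like to distribute it among processors by cutting the time axis. The time parallel Schwarz method (time PSM) does this in the simplest way: each interval receives the state from its predecessor and the adjoint state from its successor.

For $\omega_c=\omega_o=\Omega$, this method is well understood. Gander and Kwok [6] showed that it converges without overlap on two intervals. Gander and Lu [7] compared several transmission conditions, and Cocquet and Lu [2] studied the passage to controllability problems. Lu and Vanzan [13] proved *weak scalability*: for every penalization $\nu>0$ and every interval length, the spectral radius stays below a constant less than one as intervals are added. Their proof diagonalizes the Laplacian, which no longer decouples the problem when the regions are proper subsets. Kwok [12] analyzed Robin transmission conditions on two intervals by energy estimates. On the negative side, the closest work is that of Heinkenschloss [10]. For a sequential version of the method, he observed numerically spectral radii above one, together with rapidly decaying eigenvalues. We know of no result that derives divergence from the position of the two regions, or that determines its rate.

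We consider the heat equation without terminal cost, with open regions $\omega_c$ and $\omega_o$ at positive distance, and address three questions:

- Does weak scalability for all $\nu$ survive the separation of the regions?
- Can convergence for small $\nu$ be recovered by taking few intervals, long intervals, or regions that are close to each other?
- How does the spectral radius behave as $\nu\to0$?

The first two answers are negative. For each fixed geometry and interval length, the spectral radius is at least $\nu^{-\gamma+o(1)}$, simultaneously for all $N\geq2$ (Theorem 2). In one dimension and for product configurations, it equals $\nu^{-\gamma+o(1)}$ (Theorem 3). Thus $\gamma$ is the best exponent valid for all geometries, in every dimension. In contrast, the method is weakly scalable for all $\nu$ when the two regions coincide, however small they are.

Section 2 describes the problem and the iteration operator. Section 3 contains the two bounds. Section 4 treats relaxed and sequential variants, as well as coinciding regions, and Section 5 concludes.

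## 2. Model problem

Let $\Omega\subset\mathbb R^d$, $d\ge1$, be bounded, open and connected. Let $\omega_c,\omega_o\subset\Omega$ be nonempty open sets, and let $1_c,1_o$ denote multiplication by their indicator functions. Except in Section 4.2, we assume
$$\operatorname{dist}(\omega_c,\omega_o)>0. \tag{S}$$
We minimize
$$\frac12\|y-\hat y\|^2_{L^2(\omega_o\times(0,T))}+\frac\nu2\|u\|^2_{L^2(\omega_c\times(0,T))}$$
subject to $\partial_ty-\Delta y=1_cu$, with homogeneous Dirichlet conditions and $y(0)=y_0$. Let $A=-\Delta$ be the Dirichlet Laplacian on the complex space $H=L^2(\Omega)$, with smallest eigenvalue $\lambda_1>0$. The optimality system reads
$$\dot y+Ay=\nu^{-1}1_cp,\qquad \dot p-Ap=1_o(y-\hat y),\qquad y(0)=y_0,\quad p(T)=0. \tag{1}$$

### 2.1. Time parallel Schwarz method

Fix $\tau>0$, and set $t_n=n\tau$ and $T=N\tau$. At iteration $\ell$, the time PSM solves the differential equations (1) on each interval $(t_{n-1},t_n)$ with
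$$y_n^\ell(t_{n-1})=y_{n-1}^{\ell-1}(t_{n-1}),\qquad p_n^\ell(t_n)=p_{n+1}^{\ell-1}(t_n).$$
At $t_0$ and $t_N$, the conditions of (1) are used instead. With $B:=\nu^{-1/2}1_c$ and $C:=1_o$, the errors on one interval solve, after a translation in time,
$$\dot y+Ay=B^2p,\qquad \dot p-Ap=C^2y,\qquad y(0)=a,\quad p(\tau)=b. \tag{2}$$

For $\nu\le1$, we write $L:=\frac12\log(1/\nu)$. Constants hidden in $\lesssim$ are independent of $\nu$, $N$ and the complex frequency. The spectral radius is denoted by $\rho$, and $\mathbb C_+:=\{\Re s>0\}$.

### 2.2. Iteration operator

For $a\in H$ and $u\in L^2(0,\tau;H)$, define
$$(\mathcal Oa)(t):=Ce^{-tA}a,\qquad \mathcal Ru:=\int_0^\tau e^{-(\tau-t)A}Bu(t)\,dt,\qquad (\mathcal Gu)(t):=\int_0^tCe^{-(t-t')A}Bu(t')\,dt'.$$
In the variables $u=Bp$ and $z=Cy$, system (2) becomes $z=\mathcal Oa+\mathcal Gu$, $u=\mathcal R^*b-\mathcal G^*z$. It has a unique solution, and
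$$y(\tau)=\Phi a+Qb,\qquad p(0)=-Pa+\Phi^*b,$$
where
$$\begin{gathered}P:=\mathcal O^*(I+\mathcal G\mathcal G^*)^{-1}\mathcal O,\qquad Q:=\mathcal R(I+\mathcal G^*\mathcal G)^{-1}\mathcal R^*,\\ \Phi:=e^{-\tau A}-\mathcal R(I+\mathcal G^*\mathcal G)^{-1}\mathcal G^*\mathcal O.\end{gathered} \tag{3}$$
Since $\|(I+\mathcal G^*\mathcal G)^{-1}\mathcal G^*\|\le\frac12$, we have
$$\|P\|\lesssim1,\qquad\|Q\|\lesssim\nu^{-1},\qquad\|\Phi\|\lesssim\nu^{-1/2}. \tag{4}$$

Let $a_n^\ell$ and $b_n^\ell$, $1\le n\le N-1$, be the errors in $y_n^\ell(t_n)$ and $p_{n+1}^\ell(t_n)$. With $a_0^\ell=b_N^\ell=0$, they satisfy
$$a_n^\ell=\Phi a_{n-1}^{\ell-1}+Qb_n^{\ell-1},\qquad b_n^\ell=-Pa_n^{\ell-1}+\Phi^*b_{n+1}^{\ell-1}. \tag{5}$$
If $S$ is the lower shift matrix of size $N-1$, the iteration operator is therefore
$$T_N:=\begin{pmatrix}S\otimes\Phi&I\otimes Q\\-I\otimes P&S^\top\otimes\Phi^*\end{pmatrix}.$$

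We record two further properties. First, let $\dot y+Ay=Bu$ and $y(0)=a$, with $u$ arbitrary. Put
$$w:=(I+\mathcal G^*\mathcal G)^{1/2}u+(I+\mathcal G^*\mathcal G)^{-1/2}\mathcal G^*\mathcal Oa,\qquad V:=\mathcal R(I+\mathcal G^*\mathcal G)^{-1/2}.$$
Completing the square gives
$$\int_0^\tau(\|u\|^2+\|Cy\|^2)\,dt=\langle Pa,a\rangle+\|w\|^2,\qquad y(\tau)=\Phi a+Vw,\qquad VV^*=Q. \tag{6}$$
Second, the substitution $(y,p)(t)\mapsto(p,-y)(\tau-t)$ shows that interchanging $B$ and $C$ replaces $(\Phi,P,Q)$ by $(\Phi^*,Q,P)$. We call this *duality*.

### 2.3. Transfer function

In place of an eigendecomposition, we use $G(s):=1_o(s+A)^{-1}1_c$. Let $\delta>0$ be the infimum of the lengths of paths in $\Omega$ joining $\omega_c$ to $\omega_o$. Let $\mathbf e\in H$ be the positive constant function of norm one. The next estimates are classical in form [1, 16].

**Lemma 1.** *For $t>0$ and $\Re s\ge1$,*
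$$\|1_oe^{-tA}1_c\|\le e^{-\delta^2/(4t)},\qquad \|G(s)\|\le e^{-\delta\Re\sqrt s}.$$
*For every $\varepsilon>0$ and all sufficiently large real $s$, $\langle G(s)\mathbf e,\mathbf e\rangle\ge e^{-(\delta+\varepsilon)\sqrt s}$.*

*Proof.* By finite speed of propagation for the wave equation, $1_o\cos(r\sqrt A)1_c=0$ for $0\le r<\delta$. The upper bounds follow from
$$e^{-tA}=\frac1{\sqrt{\pi t}}\int_0^\infty e^{-r^2/(4t)}\cos(r\sqrt A)\,dr,\qquad (s+A)^{-1}=\frac1{\sqrt s}\int_0^\infty e^{-r\sqrt s}\cos(r\sqrt A)\,dr.$$

For the lower bound, let $w:=(s+A)^{-1}1_c1\ge0$. Choose $r>0$ and points $x_0,\dots,x_J$ with $R_j:=|x_{j+1}-x_j|\le r$ and $\sum R_j\le\delta+\varepsilon/2$. We can arrange that the closed balls of radius $3r$ around these points lie in $\Omega$, the first in $\omega_c$ and the last in $\omega_o$. Comparison with $(4r^2-|x-x_0|^2)/(2d+4r^2s)$ gives $w\gtrsim1/s$ for $|x-x_0|\le r$.

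Suppose that $w\ge m$ for $|x-x_j|\le r$. With $\beta=\sqrt s+(d-1)/r$, the function
$$m\big(e^{-\beta(|x-x_j|-r)}-e^{-2\beta r}\big)$$
is a subsolution of $s-\Delta$ on $r<|x-x_j|<3r$. For large $s$, the maximum principle gives $w\ge\frac m2e^{-\beta R_j}$ for $|x-x_{j+1}|\le r$. After $J$ steps, $w\gtrsim s^{-1}e^{-(\delta+\varepsilon/2)\sqrt s}$ on a fixed ball in $\omega_o$, which proves the claim. ∎

## 3. Scalability analysis

Our aim is to estimate $\rho(T_N)$ as $\nu\to0$, uniformly in $N$. Sections 3.1 and 3.2 compare it, from below and from above, with a quantity $\kappa_\alpha$ that does not involve $N$. Section 3.3 identifies $\kappa_\alpha$ through a minimization problem for analytic functions. Sections 3.4 and 3.5 estimate this minimum.

We repeatedly use that, for bounded operators $X,Y\ge0$, the number $\rho(XY)=\|X^{1/2}YX^{1/2}\|=\|Y^{1/2}XY^{1/2}\|$ is nondecreasing in each of $X$ and $Y$.

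### 3.1. Analysis with a trace identity

For two intervals, $\rho(T_2)^2=\rho(PQ)$. For more intervals, the blocks $\Phi$ could conceivably reduce the spectral radius. We exclude a substantial reduction by observing that they do not contribute to the trace of $T_N^2$.

For $0<q<1$, let $\|X\|_q^q$ be the sum of the $q$-th powers of the singular values of $X$. This quantity is subadditive [14]. If it is finite, the eigenvalues $\mu_j$ of $X$ satisfy Weyl's inequality $\sum|\mu_j|^q\le\|X\|_q^q$ and Lidskii's formula $\sum\mu_j=\operatorname{tr}X$ [9].

**Lemma 2.** *The operator $T_N^2$ is compact. For each $q\in(0,1)$,*
$$\rho(PQ)\lesssim\nu^{-2q}\rho(T_N)^{2-2q}\qquad(\nu\le1,\ N\ge2).$$

*Proof.* Let $\mathcal K$ be the Volterra operator on $L^2(0,2\tau;H)$ with kernel $1_oe^{-(t-t')A}1_c$. Divide $(0,2\tau)$ into $m$ equal cells. Let $\Pi$ be the spectral projection of $A$ onto the eigenvalues at most $m^2$, which has rank $O(m^d)$. Replace the kernel by zero if $t>t'$ lie in equal or adjacent cells, and by $1_oe^{-(t-t')A}\Pi1_c$ for the other $t>t'$.

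By Lemma 1, the kernel changes in norm by at most $\max\{e^{-\delta^2m/(16\tau)},e^{-2\tau m}\}$. On each cell, an output of the new operator has the form $1_oe^{-tA}x$ with $x\in\operatorname{ran}\Pi$. The new operator thus has rank $O(m^{d+1})$. Consequently, $\|\mathcal K\|_q<\infty$ for every $q$.

Both $\mathcal G$ and $\mathcal O\mathcal R$ are blocks of $\nu^{-1/2}\mathcal K$ for the splitting of $(0,2\tau)$ at $\tau$. Hence (3) gives $\|\Phi\|_q+\|PQ\|_q\lesssim\nu^{-1}$. Now
$$T_N^2=\begin{pmatrix}S^2\otimes\Phi^2-I\otimes QP&S\otimes\Phi Q+S^\top\otimes Q\Phi^*\\-S\otimes P\Phi-S^\top\otimes\Phi^*P&(S^\top)^2\otimes(\Phi^*)^2-I\otimes PQ\end{pmatrix}.$$
By (4) and subadditivity, $\|T_N^2\|_q^q\lesssim(N-1)\nu^{-2q}$. Moreover,
$$\operatorname{tr}T_N^2=-2(N-1)\operatorname{tr}(PQ).$$
The eigenvalues of $PQ$ are nonnegative. Denoting by $\mu_j$ those of $T_N^2$, we obtain
$$2(N-1)\rho(PQ)\le\sum_j|\mu_j|\le\rho(T_N)^{2-2q}\sum_j|\mu_j|^q\lesssim(N-1)\nu^{-2q}\rho(T_N)^{2-2q}.\qquad∎$$

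In particular, every nonzero point of the spectrum of $T_N$ is an eigenvalue.

### 3.2. Analysis with Riccati seminorms

For $\alpha\ge0$, define the Riccati operator $P_\alpha\ge0$ by
$$\langle P_\alpha a,a\rangle:=\min_u\int_0^\infty e^{-2\alpha t}(\|u\|^2+\|Cy\|^2)\,dt,\qquad \dot y+Ay=Bu,\quad y(0)=a.$$
Equivalently, one can remove the weight and replace $A$ by $A+\alpha$. Define $Q_\alpha$ in the same way with $B$ and $C$ interchanged, and set
$$\kappa_\alpha:=\rho(P_\alpha Q_\alpha)^{1/2}.$$
This is the largest LQG characteristic value, in the sense of Jonckheere and Silverman [11], of the shifted system. It is nonincreasing in $\alpha$.

**Lemma 3.**

(a) *If $\alpha=2L/\tau$, then $\kappa_\alpha^2\le\rho(PQ)+O(1)$ as $\nu\to0$.*

(b) *For all $\alpha\ge0$ and $N\ge2$, $\rho(T_N)^2\le E(1+2E\kappa_\alpha^2)$, where $E:=e^{2\alpha\tau}$.*

*Proof.* (a) Use the control with $w=0$ in (6), extended by zero after time $\tau$. Since $e^{-2\alpha\tau}=\nu^2$, this choice and its dual give
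$$P_\alpha\le P+\frac{\nu^2\|\Phi\|^2}{2\lambda_1}I,\qquad Q_\alpha\le Q+\frac{\nu\|\Phi\|^2}{2\lambda_1}I.$$
By (4), the two corrections are $\eta_1I$ and $\eta_2I$ with $\eta_1\lesssim\nu$ and $\eta_2\lesssim1$. They increase $\rho(PQ)$ by at most $\eta_1\|Q\|+\eta_2\|P\|+\eta_1\eta_2\lesssim1$.

(b) Write $|a|_X^2:=\langle Xa,a\rangle$. Apply (6) to the optimal control for $P_\alpha$. For the corresponding $w$,
$$E|a|_{P_\alpha}^2\ge|a|_P^2+\|w\|^2+|\Phi a+Vw|_{P_\alpha}^2. \tag{7}$$
Thus $P\le EP_\alpha$, and dually $Q\le EQ_\alpha$. It follows that $\|P_\alpha^{1/2}V\|\le\sigma:=\sqrt E\kappa_\alpha$, so
$$|\Phi a+Qb|_{P_\alpha}\le|\Phi a+Vw|_{P_\alpha}+\sigma\|w\|+\sigma|b|_Q.$$
The Cauchy–Schwarz inequality, (7) and duality yield
$$\begin{aligned}|\Phi a+Qb|_{P_\alpha}^2&\le(1+2\sigma^2)\big(E|a|^2_{P_\alpha}-|a|_P^2+|b|_Q^2\big),\\ |\Phi^*b-Pa|_{Q_\alpha}^2&\le(1+2\sigma^2)\big(E|b|^2_{Q_\alpha}-|b|_Q^2+|a|_P^2\big).\end{aligned}$$
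Add these inequalities and sum over the time intervals. We find that $T_N$ multiplies $\sum_n(|a_n|_{P_\alpha}^2+|b_n|^2_{Q_\alpha})$ by at most $E(1+2\sigma^2)$.

This sum is positive on any eigenvector with eigenvalue $\mu\ne0$. Otherwise $Pa_n=Qb_n=0$ for all $n$, and the relations $\mu a_n=\Phi a_{n-1}$ and $\mu b_n=\Phi^*b_{n+1}$ force the vector to vanish. The bound follows. ∎

### 3.3. Analysis based on robust stabilization theory

Let $H^\infty$ denote the bounded analytic functions on $\mathbb C_+$ whose values are operators between separable Hilbert spaces. Through the Fourier transform, they act as causal operators on square integrable functions of $t\in\mathbb R$. We write $f_-$ for the restriction of $f$ to $t<0$. We need the spectral factorization theorem and the Toeplitz corona theorem.

**Theorem 1** (Refs. [3] and [15]).

(a) *Let $W$ be a measurable operator-valued function on $i\mathbb R$ with $I\le W\le cI$. There is $D$ with $D,D^{-1}\in H^\infty$ and $D^*D=W$ almost everywhere on $i\mathbb R$.*

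(b) *A function $\Theta\in H^\infty$ has a left inverse in $H^\infty$ of norm at most $K$ if and only if $\|f\|\le K\|(\Theta f)_-\|$ for every $f\in L^2$ supported in $t<0$.*

Set $G_\alpha(s):=\nu^{-1/2}G(s+\alpha)$. For $X\in H^\infty$ with values acting on $H$, define
$$\Gamma_X:=\begin{pmatrix}I-XG_\alpha&X\\G_\alpha-G_\alpha XG_\alpha&G_\alpha X\end{pmatrix}.$$
The next identity is the formula of Glover and McFarlane [8] for the optimal robust stability margin. We give a proof because the inputs and outputs are infinite dimensional here.

**Lemma 4.** *For $\alpha\geq0$, $\ \min_X\|\Gamma_X\|_\infty=(1+\kappa_\alpha^2)^{1/2}$.*

*Proof.* Factor $I+G_\alpha^*G_\alpha=D^*D$, and put $\Theta:=\binom I{G_\alpha}D^{-1}$, which is isometric on $i\mathbb R$. Its left inverses in $H^\infty$ are exactly the functions $Y=D\,(I-XG_\alpha,\ X)$. Since $\Theta Y=\Gamma_X$, we have $\|Y\|_\infty=\|\Gamma_X\|_\infty$. By Theorem 1(b), the minimum is attained and equals the supremum of $\|f\|/\|(\Theta f)_-\|$ over nonzero $f$ supported in $t<0$.

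The range of $\Theta$ consists of the pairs $(u,Cy)$ with $\dot y+(A+\alpha)y=Bu$ on $\mathbb R$ and $u,y\in L^2$. Since $D$ and $D^{-1}$ are causal, $f_-$ and $u_-$ determine each other. Hence $\|f_-\|^2$ is the least value of $\|u\|^2+\|Cy\|^2$ among trajectories with the given past $u_-$.

Let $\mathcal G_-$ and $\mathcal R_-$ be the analogues of $\mathcal G$ and $\mathcal R$ for $A+\alpha$ on $(-\infty,0)$. Then $y(0)=\mathcal R_-u_-$, and
$$\|(\Theta f)_-\|^2=\langle(I+\mathcal G_-^*\mathcal G_-)u_-,u_-\rangle,\qquad \|f_-\|^2=\|(\Theta f)_-\|^2+|\mathcal R_-u_-|^2_{P_\alpha}.$$
As in (3), $Q_\alpha=\mathcal R_-(I+\mathcal G_-^*\mathcal G_-)^{-1}\mathcal R_-^*$. The squared supremum is therefore $1+\|P_\alpha^{1/2}Q_\alpha P_\alpha^{1/2}\|$. ∎

### 3.4. Lower bound on the spectral radius

Under the scaling $s=2L^2\zeta/\delta^2$, the gain $e^{L-\delta\Re\sqrt s}$ becomes $e^{Lv(\zeta)}$, where
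$$v(\zeta):=1-\Re\sqrt{2\zeta},\qquad v(i\xi)=1-\sqrt{|\xi|}.$$
Let $h$ be the Poisson integral on $\mathbb C_+$ of the boundary values of $v_+:=\max\{v,0\}$, and set
$$\psi:=2h-v.$$
As $v_+$ is bounded and subharmonic, $h\ge v_+$, and hence $\psi\ge|v|$. For $x>0$, the substitution $\xi=x\tan\theta$ and the identity $\int_0^{\pi/2}\sqrt{\tan\theta}\,d\theta=\pi/\sqrt2$ give
$$\psi(x)=\frac2\pi\int_0^{\pi/2}\big|1-\sqrt{x\tan\theta}\big|\,d\theta.$$

This expression is convex in $\sqrt x$. It is minimal when $\theta_*=\arctan(1/x)$ splits the integral of $\sqrt{\tan\theta}$ into equal halves, and the minimum is $4\theta_*/\pi-1$. A primitive of $\sqrt{2\tan\theta}$ is
$$\arcsin(\sin\theta-\cos\theta)-\operatorname{arcosh}(\sin\theta+\cos\theta),$$
which increases from $-\pi/2$ to $\pi/2$. At $\theta_*$, its two terms thus have a common value $x_*>0$. It follows that $\theta_*>\pi/4$ and $\sinh^2x_*=\cos^2x_*=\sin2\theta_*$. We conclude that
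$$\min_{x>0}\psi(x)=2\gamma,\qquad\gamma:=\frac1\pi\arccos(\cos^2x_*)=0.302\ldots, \tag{8}$$
where $x_*=0.703\ldots$ is the positive root of $\sinh x=\cos x$.

The idea of the lower bound is as follows. If $\Gamma_X$ is small, then $G_\alpha XG_\alpha$ is close to $G_\alpha$ where the gain is large, and much smaller than $G_\alpha$ where the gain is small. Analyticity limits the speed of this transition. Poisson integrals are a standard source of such limitations in feedback theory [5]. We apply them to a Wronskian, a device familiar from $abc$ theorems for analytic functions [4].

**Theorem 2.** *Assume (S), and let $\tau,\varepsilon>0$. There is $\nu_0>0$, depending only on $\Omega,\omega_c,\omega_o,\tau,\varepsilon$, such that*
$$\rho(T_N)\ge\nu^{-\gamma+\varepsilon}\qquad\text{for all }\nu\le\nu_0\text{ and all }N\ge2.$$
*In particular, for sufficiently small $\nu$ and every $N\geq2$, the time PSM diverges for some initial guess.*

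*Proof.* Take $\alpha=2L/\tau$ with $L$ large, and put $K:=(1+\kappa_\alpha^2)^{1/2}$. Let $X$ be a minimizer in Lemma 4. With $s=2L^2\zeta/\delta^2$, define the analytic functions
$$g(\zeta):=\langle G_\alpha(s)\mathbf e,\mathbf e\rangle,\qquad f(\zeta):=\langle(G_\alpha XG_\alpha)(s)\mathbf e,\mathbf e\rangle.$$
Every block of $\Gamma_X$ is bounded by $K$. Lemma 1 and the inequality $\Re\sqrt{s+\alpha}\ge\Re\sqrt s$ then give
$$|g|\le e^{Lv},\qquad|f|\le Ke^{2Lv},\qquad|f-g|\le K\qquad\text{on }\mathbb C_+. \tag{9}$$

Consider the Wronskian
$$W:=f'g-fg'=(f-g)'g-(f-g)g'.$$
Let $\eta:=2L^{-2}$ and $\Re\zeta\ge0$. On the disc of center $\zeta+\eta$ and radius $L^{-2}$, the function $Lv$ differs from $Lv(\zeta)$ by at most $\sqrt6$. Indeed, $|\sqrt\zeta-\sqrt{\zeta'}|^2\le|\zeta-\zeta'|$ on the closed half-plane. Cauchy's estimates, applied to both expressions for $W$, yield
$$|W(\zeta+\eta)|\le cKL^2\min\{e^{3Lv(\zeta)},e^{Lv(\zeta)}\}=cKL^2e^{L(3v-2v_+)(\zeta)},$$
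with an absolute constant $c$.

The function $\log|W(\zeta+\eta)|-3Lv(\zeta)+2Lh(\zeta)$ is therefore subharmonic and bounded above on $\mathbb C_+$. On $i\mathbb R$, it is at most $\log(cKL^2)$. The Phragmén–Lindelöf principle extends this bound to the half-plane, so
$$|W(\zeta+\eta)|\le cKL^2e^{L(2v-\psi)(\zeta)}. \tag{10}$$

Fix $\varepsilon'>0$. Since $\alpha\to\infty$ and $\sqrt\alpha=o(L)$, the lower bound in Lemma 1 gives, for large $L$,
$$g(x+\eta)\ge e^{L(v(x)-\varepsilon')},\qquad0\le x\le2.$$
Set $F(x):=(f/g)(x+\eta)$. Using $v(0)=1$, $v(2)=-1$ and (8)–(10), we obtain
$$|1-F(0)|\le Ke^{-L(1-\varepsilon')},\qquad|F(2)|\le Ke^{-L(1-\varepsilon')},\qquad|F'(x)|\le cKL^2e^{-2L(\gamma-\varepsilon')}.$$
Now $1\le|1-F(0)|+|F(2)|+\int_0^2|F'|$, and $2\gamma<1$. Therefore
$$K\gtrsim L^{-2}\nu^{-\gamma+\varepsilon'}.$$
As $\varepsilon'$ is arbitrary, Lemma 3(a) gives $\rho(PQ)\ge\nu^{-2\gamma+o(1)}$. By Lemma 2, for each $q\in(0,1)$,
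$$\inf_{N\ge2}\rho(T_N)\ge\nu^{-\frac{\gamma-q}{1-q}+o(1)}.$$
Choosing $q$ small proves the theorem. ∎

### 3.5. Sharpness of the exponent

The preceding proof suggests that the best transition from $1$ to $0$ has a derivative of modulus proportional to $e^{-L\psi}$. We construct such a function.

**Lemma 5.** *For $L\ge1$, there is an analytic function $\varphi$ on $\mathbb C_+$ with*
$$|\varphi|\le K_L\min\{1,e^{Lv}\},\qquad|1-\varphi|\le K_L\min\{1,e^{-Lv}\},$$
*where $K_L=e^{2\gamma L+o(L)}$ as $L\to\infty$.*

*Proof.* Since $\psi$ is harmonic and $\psi(\bar\zeta)=\psi(\zeta)$, there is an analytic function $\Psi$, real on $(0,\infty)$, with $\Re\Psi=\psi$. Set
$$Z:=\int_0^\infty e^{-(L+1)\psi(x)}dx,\qquad\varphi(\zeta):=1-\frac1Z\int_0^\zeta e^{-(L+1)\Psi(z)}dz.$$
By (8) and $\psi(\zeta)\ge\sqrt{|\zeta|}-1$, we have $Z=e^{-2\gamma L+o(L)}$. Along any ray in $\mathbb C_+$ from the origin, $v=1-c\sqrt{|\zeta|}$ with $1\le c\le\sqrt2$.

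If $v(\zeta)\ge0$, then $|\zeta|\le1$ and $\psi\ge v(\zeta)$ on the segment from $0$ to $\zeta$. Thus $|1-\varphi(\zeta)|\le Z^{-1}e^{-Lv(\zeta)}$.

If $v(\zeta)\le0$, Cauchy's theorem expresses $Z\varphi(\zeta)$ as the integral of $e^{-(L+1)\Psi}$ along the ray from $\zeta$ to infinity. Taking $w=-v$ as the variable gives
$$Z|\varphi(\zeta)|\le\int_{|v(\zeta)|}^\infty2(1+w)e^{-(L+1)w}dw\le2e^{Lv(\zeta)}.$$
Both claims follow with $K_L=1+2/Z$. ∎

**Theorem 3.** *Assume (S). Suppose that $d=1$, or that*
$$\Omega=\Omega^1\times\Omega',\qquad\omega_c=\omega_c^1\times\Omega',\qquad\omega_o=\omega_o^1\times\Omega',$$
*with $\Omega^1$ an interval. For every $\tau>0$,*
$$\lim_{\nu\to0}\ \sup_{N\ge2}\left|\frac{\log\rho(T_N)}{\log(1/\nu)}-\gamma\right|=0.$$

*Proof.* By Theorem 2 and Lemma 3(b), it suffices to show that $\kappa_1\le\nu^{-\gamma+o(1)}$. In the product case, expand in the Dirichlet eigenfunctions of $\Omega'$, with eigenvalues $\lambda'_m$. This gives independent one-dimensional problems with shifts $\alpha=1+\lambda_m'$. Since $\kappa_\alpha$ is nonincreasing, we may assume $d=1$.

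Fix $0<\varepsilon<\delta$. For $s\in\mathbb C_+$, put $k:=\sqrt{s+1}$ and $\sigma:=\Re k$, so that $1\le\sigma\le|k|\le\sqrt2\sigma$. We first decompose $G(s+1)$ into finitely many terms of rank one, and then invert each of them approximately.

Consider the components of $\Omega\setminus\overline{\omega_c}$ that meet $\omega_o$. They cover $\omega_o$, and there are finitely many because each has length at least $\delta$. Enumerate the pairs $(U_j,x_j)$ formed by such a component and one of its endpoints in $\Omega$. Let $r_j=\pm(x-x_j)$ be the coordinate that is positive on $U_j$, and put $\delta_j:=\inf_{\omega_o\cap U_j}r_j\ge\delta$. Define
$$y_j:=\begin{cases}e^{-kr_j}&\text{if both endpoints of }U_j\text{ lie in }\Omega,\\ e^{-kr_j}-e^{-k(2|U_j|-r_j)}&\text{otherwise,}\end{cases}\qquad z_j:=y_j1_{\omega_o\cap U_j}.$$

For $u\in H$, the function $y=(k^2+A)^{-1}1_cu$ satisfies $y''=k^2y$ on each $U_j$ and vanishes on $\partial\Omega$. Hence
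$$G(s+1)u=\sum_j\beta_j(u)z_j,\qquad\beta_j(u):=\tfrac12\big(y-k^{-1}\partial_{r_j}y\big)(x_j).$$
Since $\|y\|_{H^2}\lesssim\|u\|$, we have
$$\|\beta_j\|\lesssim1,\qquad\|z_j\|\lesssim e^{-\delta_j\sigma}. \tag{11}$$

The set $\omega_c$ accumulates at every endpoint of $U_j$ in $\Omega$. We can therefore choose a smooth cutoff $\chi_j$ on $\overline\Omega$ that equals one on $U_j$, vanishes outside its $\varepsilon$-neighborhood, and has derivative supported in $\omega_c$. Then $\chi_jy_j$ lies in the domain of $A$, and $u_j:=(k^2+A)(\chi_jy_j)$ is supported in $\omega_c$. As $\chi_j$ vanishes on $\omega_o\setminus U_j$,
$$G(s+1)u_j=z_j,\qquad\|u_j\|\lesssim|k|e^{\varepsilon\sigma}\lesssim e^{2\varepsilon\sigma}. \tag{12}$$

Next choose $\eta_j\in C_c^\infty(\omega_o\cap U_j\cap\{r_j<\delta_j+\varepsilon\})$ with integral one, and set
$$\Lambda_j(z):=\int z\,e^{kr_j}\Big(\eta_j+\frac1{2k}\partial_{r_j}\eta_j\Big)dx.$$
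Integration by parts gives $\Lambda_j(e^{-kr_j})=1$ and $\Lambda_j(e^{kr_j})=0$. Thus $\Lambda_j(z_j)=1$ and $\Lambda_j(z_i)=0$ for $i\ne j$, so
$$\Lambda_jG(s+1)=\beta_j,\qquad\|\Lambda_j\|\lesssim e^{(\delta_j+\varepsilon)\sigma}. \tag{13}$$
All these objects are analytic in $s$.

With $\varphi$ from Lemma 5, define
$$\varphi_j(s):=\varphi\Big(\frac{(\delta_j+3\varepsilon)^2(s+1)}{2L^2}\Big),\qquad X:=e^{-L}\sum_j\varphi_j\,u_j\Lambda_j.$$
At the argument of $\varphi$, the function $Lv$ equals $m_j:=L-(\delta_j+3\varepsilon)\sigma$. By (12) and (13), $\|X\|\lesssim\sum_j|\varphi_j|e^{-m_j}\lesssim K_L$, and
$$G_1X=\sum_j\varphi_jz_j\Lambda_j,\qquad XG_1=\sum_j\varphi_ju_j\beta_j,\qquad G_1-G_1XG_1=e^L\sum_j(1-\varphi_j)z_j\beta_j.$$
By (11)–(13) and Lemma 5, the $j$-th term of each sum is bounded by a constant times
$$K_L\min\{1,e^{m_j}\}e^{3\varepsilon\sigma}.$$
As a function of $\sigma>0$, this is largest when $m_j=0$, where $\sigma\le L/\delta$. Lemma 4 now gives $\kappa_1\le\|\Gamma_X\|_\infty\lesssim K_Le^{3\varepsilon L/\delta}$. Since $\varepsilon$ is arbitrary, the proof is complete. ∎

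For arbitrary geometries, Lemma 3(b) with $\alpha=0$ and the bounds $\|P_0\|\le1/(2\lambda_1)$ and $\|Q_0\|\le1/(2\lambda_1\nu)$ give
$$\rho(T_N)^2\le1+\frac1{2\lambda_1^2\nu}.$$
Under (S), the growth exponent therefore always lies between $\gamma$ and $1/2$.

## 4. Variants and comparison

### 4.1. Relaxed and sequential iterations

Two common modifications are to damp the update and to solve the intervals from left to right using the newest state. Neither is robust as $\nu\to0$.

**Corollary 1.** *Assume (S), and let $\tau,\varepsilon>0$. For sufficiently small $\nu$ and all $N\ge2$:*

(a) *for every relaxation parameter $\vartheta\in\mathbb C$, $\ \rho\big((1-\vartheta)I+\vartheta T_N\big)\ge1-\nu^{2\gamma-\varepsilon}$;*

(b) *the left-to-right sweep has spectral radius at least $\nu^{-2\gamma+\varepsilon}$.*

*Proof.* Let $(a_n,b_n)_n$ be an eigenvector of $T_N$ whose eigenvalue satisfies $|\mu|=\rho(T_N)$. By (5), $((-1)^na_n,(-1)^{n+1}b_n)_n$ is an eigenvector for $-\mu$. Moreover,
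$$\max_\pm|1-\vartheta\pm\vartheta\mu|^2\ge|1-\vartheta|^2+|\vartheta\mu|^2\ge1-\frac1{1+|\mu|^2}.$$
The sweep is obtained from (5) by replacing each $a^{\ell-1}$ with $a^\ell$. It has the solution $a_n^\ell=\mu^{2\ell+n}a_n$, $b_n^\ell=\mu^{2\ell+n+1}b_n$, so $\mu^2$ is one of its eigenvalues. Both claims now follow from Theorem 2. ∎

### 4.2. Coinciding regions

An elementary energy estimate shows that localizing the control and the observation does not by itself cause divergence.

**Proposition 1.** *If $\omega_c=\omega_o$, then for all $\nu,\tau>0$ and $N\ge2$,*
$$\rho(T_N)\le\Big(1+\frac{2\lambda_1\tau}{1+\tau\nu^{-1/2}}\Big)^{-1/2}<1.$$

*Proof.* In (2), put $\tilde p:=\nu^{-1/2}p$. The coupling terms cancel in the first of the following inequalities:
$$\begin{aligned}\frac d{dt}\big(\|y\|^2-\|\tilde p\|^2\big)&\le-2\lambda_1\big(\|y\|^2+\|\tilde p\|^2\big),\\ \frac d{dt}\big(t\|y\|^2-(\tau-t)\|\tilde p\|^2\big)&\le(1+\tau\nu^{-1/2})\big(\|y\|^2+\|\tilde p\|^2\big).\end{aligned}$$
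Integrating both over $(0,\tau)$ and eliminating the integral gives
$$\Big(1+\frac{2\lambda_1\tau}{1+\tau\nu^{-1/2}}\Big)\big(\|y(\tau)\|^2+\|\tilde p(0)\|^2\big)\le\|y(0)\|^2+\|\tilde p(\tau)\|^2.$$
Summation over the intervals bounds $T_N$ in the norm $\big(\sum_n(\|a_n\|^2+\nu^{-1}\|b_n\|^2)\big)^{1/2}$. ∎

## 5. Conclusion

The weak scalability of the time PSM for the heat equation depends on the relative position of the control and observation regions. It holds for all $\nu$ if they coincide. If they are at positive distance, the method diverges for small $\nu$, for any fixed interval length and every $N\ge2$. The spectral radius is then at least $\nu^{-\gamma+o(1)}$, with equality in one dimension and for product configurations.

We have not determined whether equality holds in every geometry, and the threshold $\nu_0$ is not explicit. The results concern stationary iterations for the continuous problem, and do not exclude the use of the time PSM as a Krylov preconditioner. Regions that touch or partly overlap also remain to be studied.
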